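# A short consistency proof for sampling-calibrated confidence intervals in constrained inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stanley, Batlle, Patil, Owhadi and Kuusela proposed four simulation-based confidence intervals for a functional in a constrained inverse problem. Their main theorem asserts that each converges in probability to an exact test-inversion interval. We treat all four with one elementary lemma. It shows that, asymptotically, each computed interval lies between the values accepted with strict inequality and those accepted with weak inequality. Convergence follows when these two sets have the same endpoints. Counterexamples show that the theorem needs correction as printed. We prove that the endpoint condition is necessary, and that it can fail for only countably many calibration levels.

**Key words.** uncertainty quantification, test inversion, Berger–Boos set, level set estimation

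**MSC codes.** 62F25, 62F30, 65C05

## 1. Introduction

Suppose we observe $y=f(x^*)+\xi$ with $\xi\sim\mathcal N(0,I_n)$, where the forward map $f$ is known and $x^*$ lies in a known set $\mathcal X\subseteq\mathbb R^p$. The object of inference is a scalar $\varphi(x^*)$. Stanley et al. [1] obtain confidence sets for it by inverting a likelihood ratio test whose cutoffs are maxima of null quantiles. In practice these maxima are estimated by simulation. Their main theorem [1, Theorem 4.1] asserts that, for fixed $y$, the computed intervals converge in probability to the exact ones. This paper gives a short proof of that theorem in corrected form.

### 1.1. Context and related work

The test-inversion framework comes from [2] and was extended to several functionals in [3]. Maximizing over a preliminary confidence set is due to Berger and Boos [4]. Dalmasso et al. [5] prove consistency of cutoffs estimated by quantile regression, and Zhao [6] studies the error of maximized quantile estimates at finite budgets. Both concern the cutoff rather than the interval endpoints.

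The only earlier argument for the theorem that we know of is [1, Appendix B]. It treats the four intervals separately. It uses a random-search lemma, two three-stage approximations of the endpoints, Berge's maximum theorem, and a second lemma on perturbed inequalities.

Our ingredients are classical. Comparing an estimated level set with the strict and weak level sets is standard in set estimation, and our regularity condition is an endpoint version of the one used by Molchanov [7]. Shifting an estimator by a small constant to separate these two sets appears in Rigollet and Vert [8]. The bound on the probability that a sample misses an open set is the usual random-search argument [9], also used in [1].

### 1.2. Our approach and contributions

Each construction accepts a candidate when an estimated *margin*, the cutoff minus the statistic, is nonnegative. Beyond the true endpoint, compactness keeps the true margin below some $-\delta$. Near the endpoint, some candidate has true margin above $\delta$. Errors of size at most $\delta$ change neither decision, and this proves all four statements.

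The theorem cannot be proved word for word, because as printed it is false (Section 5). Our statement differs from it in two ways.

First, we make explicit three conventions that the argument in [1] already uses.

- The simulation budget tends to infinity before the number of design points. We also cover joint limits in which the largest quantile error vanishes.
- The Global Inverted interval is compared with the part of the global set that the design points can reach.
- The maps involved are continuous, and the sampler can approach every point of the region it samples.

Second, convergence requires two further hypotheses: regularity of the endpoints and, for the Global Optimized interval, compactness slightly above the cutoff. Neither can simply be deleted. Both hold for the global intervals in the linear-Gaussian setting of [1]. In general, both can be omitted for all but countably many calibration levels.

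Sections 2 and 3 define the test and the intervals. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the appendices.

## 2. Statistical preliminaries

The observation $y$ is fixed, and probabilities refer to the simulation. We take $f$ and $\varphi$ to be continuous on $\mathcal X$, and all estimates to be measurable. Write

$$
r(x)=\|y-f(x)\|_2^2,\qquad s^2=\inf_{\mathcal X}r,\qquad D(t)=\{x\in\mathcal X:r(x)\le t\}.
$$

The *slice* at $\mu$ is $\Phi_\mu=\{x\in\mathcal X:\varphi(x)=\mu\}$. The log-likelihood ratio (LLR) statistic is

$$
\lambda(\mu)=\lambda(\mu,y)=\inf_{\Phi_\mu}r-s^2 .
$$

We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Since $r$ and $\varphi$ are continuous,

$$
\text{if } D(t) \text{ is compact and meets } \Phi_\mu, \text{ then } \inf_{\Phi_\mu} r \text{ is attained in } D(t). \tag{2.1}
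$$

Under the parameter $x$, the statistic is $L_x(\xi)=\lambda(\varphi(x),f(x)+\xi)$. Equivalently,

$$
L_x(\xi)=\operatorname{dist}\big(f(x)+\xi,\,f(\Phi_{\varphi(x)})\big)^2-\operatorname{dist}\big(f(x)+\xi,\,f(\mathcal X)\big)^2, \tag{2.2}
$$

so $L_x$ is continuous in $\xi$. For a level $\gamma\in(0,1)$, define

$$
Q(x)=Q_x(1-\gamma)=\min\{t:\mathbb P(L_x\le t)\ge1-\gamma\}.
$$

In [1, (2.4)], the identity $\mathbb P(L_x\le Q_x(1-\gamma))=1-\gamma$ is required at every level. This forces $Q_x(\cdot)$ to be positive and strictly increasing. We mention these two properties where they are used.

## 3. Interval construction methodology

### 3.1. Global and sliced confidence sets

For $\eta\in(0,1)$, the Berger–Boos set is $\mathcal B=D(\chi^2_{n,\eta})$, where $\chi^2_{n,\eta}$ is the upper $\eta$-quantile of the $\chi^2_n$ law. The cutoffs and confidence sets are

$$
\bar q=\sup_{\mathcal B}Q,\qquad \bar q(\mu)=\sup_{\mathcal B\cap\Phi_\mu}Q,
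$$

$$
C^{\rm gl}=\{\mu:\lambda(\mu)\le\bar q\},\qquad C^{\rm sl}=\{\mu:\lambda(\mu)\le\bar q(\mu)\}.
$$

We also need the truncated set $C^{\rm gl}\cap\varphi(\mathcal B)$. It equals $C^{\rm gl}$ when $s^2+\bar q<\chi^2_{n,\eta}$. It always contains $C^{\rm sl}$, so it retains the coverage guarantee of that set.

We call these three sets the *targets*. For a target $C$, let $C^\circ$ be the set obtained by replacing $\le$ with $<$ in its definition. Put

$$
l=\inf C,\qquad u=\sup C,\qquad l^\circ=\inf C^\circ,\qquad u^\circ=\sup C^\circ .
$$

We call $C$ **regular** if $l^\circ=l$ and $u^\circ=u$.

### 3.2. Algorithmic implementations

Both algorithms of [1] draw independent design points $x_1,\dots,x_M$ from a law $\nu$ on $\mathcal B$, which is uniform in [1]. They then return estimates $q_k$ of $Q(x_k)$.

- **Algorithm 1 (direct estimation).** Simulate $N$ fresh copies of $L_{x_k}$. Let $q_k$ be the order statistic whose rank is the integer nearest to $(1-\gamma)N$.
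- **Algorithm 2 (quantile regression).** Fit a regressor $\hat q_\gamma$ on $N$ training pairs independent of the design points, and let $q_k=\hat q_\gamma(x_k)$.

Set $\hat q=\max_kq_k$ and $\mu_k=\varphi(x_k)$. Let $\hat m(\mu)$ be an estimate of $\bar q(\mu)$, such as the rolling maximum of [1]. Writing $\operatorname{hull}S=[\inf S,\sup S]$, the four intervals are

$$
\begin{aligned}
C^{\rm gl}_{\rm inv}&=\operatorname{hull}\{\mu_k:\lambda(\mu_k)\le\hat q\},
& C^{\rm gl}_{\rm opt}&=\operatorname{hull}\varphi\big(D(s^2+\hat q)\big),\\
C^{\rm sl}_{\rm inv}&=\operatorname{hull}\{\mu_k:\lambda(\mu_k)\le q_k\},
& C^{\rm sl}_{\rm opt}&=\operatorname{hull}\{\mu\in\varphi(\mathcal B):\lambda(\mu)\le\hat m(\mu)\}.
\end{aligned}
$$

As in [1], convergence of an interval means convergence of its two endpoints.

## 4. Theoretical justification

**Assumption 4.1.**

1. The set $\mathcal B$ is compact, and $\nu$ gives positive mass to each nonempty relatively open subset of $\mathcal B$.
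2. The function $Q$ is continuous on $\mathcal B$, and $\lambda$ is continuous on $\varphi(\mathcal B)$.
3. In Algorithm 2, $\hat q_\gamma(x)\to Q(x)$ in probability as $N\to\infty$, for each $x\in\mathcal B$.

The support condition is the stated purpose of excluding isolated points in [1]. We assume it directly because that exclusion does not imply it: uniform sampling never visits a segment attached to a disc. Continuity of $\lambda$ is used in the proof in [1], and Section B.4 shows how to do without it.

Let $\Delta=\max_k|q_k-Q(x_k)|$. Limits may be taken in either of two senses:

- the *iterated limit*, in which $\lim_{M\to\infty}\limsup_{N\to\infty}$ is applied to failure probabilities;
- any joint limit along which $M\to\infty$ and $\Delta\to0$ in probability.

**Theorem 4.2.** *Under Assumption 4.1, and for either algorithm, let the interval $[\hat l,\hat u]$ and the target $C$ be one of the following pairs.*

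1. *$C^{\rm gl}_{\rm inv}$ and $C^{\rm gl}\cap\varphi(\mathcal B)$.*
2. *$C^{\rm sl}_{\rm inv}$ and $C^{\rm sl}$.*
3. *$C^{\rm gl}_{\rm opt}$ and $C^{\rm gl}$, provided that $D(s^2+q')$ is compact for some $q'>\bar q$.*
4. *$C^{\rm sl}_{\rm opt}$ and $C^{\rm sl}$, provided that $\sup_{\mu\in\varphi(\mathcal B)}|\hat m(\mu)-\bar q(\mu)|\to0$ in probability.*

*If $C^\circ\ne\emptyset$, then for every $\varepsilon>0$,*

$$
\mathbb P\big(l-\varepsilon\le\hat l\le l^\circ+\varepsilon\ \text{ and }\ u^\circ-\varepsilon\le\hat u\le u+\varepsilon\big)\to1 .
$$

*In particular, if $C$ is regular, then $[\hat l,\hat u]\to\operatorname{hull}C$ in probability.*

A minimizer $\hat x$ of $r$ on $\mathcal B$ has $\lambda(\varphi(\hat x))=0$. Hence every target is nonempty, and $C^\circ\neq\emptyset$ whenever $Q$ is positive, as it is in [1]. The proviso in Statement 3 is automatic when $s^2+\bar q<\chi^2_{n,\eta}$.

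In the linear-Gaussian case, the strict feasibility hypothesis of [1] suffices for both global intervals.

**Corollary 4.3.** *Let $f$ and $\varphi$ be linear, $\mathcal X$ a polyhedron, $\mathcal B$ compact and $\nu$ uniform. Suppose that $Q$ is continuous, that the regressor is pointwise consistent, and that $\lambda(\bar\mu)<\bar q$ for some $\bar\mu\in\varphi(\mathcal B)$. Then Assumption 4.1 holds and, in probability,*

$$
C^{\rm gl}_{\rm opt}\to C^{\rm gl},\qquad C^{\rm gl}_{\rm inv}\to C^{\rm gl}\cap\varphi(\mathcal B).
$$

In general, regularity cannot be weakened, and it rarely fails.

**Proposition 4.4.**

*(a) If $C$ is not regular, then convergence fails for some uniformly consistent regressor or, in Statement 4, for some uniformly consistent $\hat m$.*

*(b) Suppose that each $Q_x(\cdot)$ is strictly increasing, and fix $y$ and $\eta$. Among the levels $\gamma$ at which Assumption 4.1 holds, all but countably many have the following property: all three targets are regular, and $C^{\rm gl}_{\rm opt}\to\operatorname{hull}C^{\rm gl}$ without the proviso in Statement 3.*

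For Statement 4, the technical conditions in [1] are uniform convergence and a separation condition. The latter requires $|\bar q(\mu)-\lambda(\mu)|$ to stay away from zero outside each neighborhood of the endpoint under study. Then $C$ and $C^\circ$ differ at most in that endpoint. So either the endpoint is shared by $C^\circ$, or it is an isolated point of $C$ outside $C^\circ$, in which case convergence fails by Proposition 4.4(a). Statement 4 therefore covers every case in which those conditions suffice. It also allows the margin to vanish at both endpoints, which they exclude.

Finally, a uniformly consistent regressor permits every joint limit in Algorithm 2. For Algorithm 1 we have the following.

**Proposition 4.5.** *In Algorithm 1, $\Delta\to0$ in probability whenever $N\to\infty$ and $\log M=o(N)$.*

Theorem 4.2 is proved in Appendix A, and the other results in Appendix B.

## 5. Examples

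Each example satisfies the printed hypotheses of [1, Theorem 4.1] for the intervals it concerns, as well as Assumption 4.1. Throughout, $\mathcal X=\mathbb R$, $\varphi(x)=x$, $\nu$ is uniform, and $\tau^2=\chi^2_{1,\gamma}$. In each case $L_x\sim\chi^2_1$, so $Q\equiv\tau^2$.

### 5.1. Truncation and the order of limits

Let $f(x)=(x,0)$ and $y=(0,y_2)$. Then $\lambda(\mu)=\mu^2$, $C^{\rm gl}=[-\tau,\tau]$ and $\mathcal B=[-w,w]$, where $w^2=\chi^2_{2,\eta}-y_2^2$. Choose $y_2$ so that $0<w<\tau$. Since $C^{\rm gl}_{\rm inv}\subseteq[-w,w]$, this interval cannot converge to $C^{\rm gl}$.

Now run Algorithm 1 with $M=N^N$. Fix $t$ and let $\pi_t=\mathbb P(\chi_1^2>t)>0$. The $q_k$ are independent, and each exceeds $t$ with probability at least $\pi_t^N$. Therefore

$$
\mathbb P(\hat q\le t)\le\exp\big(-(\pi_tN)^N\big)\to0,
$$

and $C^{\rm gl}_{\rm opt}=[-\sqrt{\hat q},\sqrt{\hat q}]$ diverges. Arbitrary joint limits are thus not permissible.

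### 5.2. A target that is not regular

In the next two examples, $n=1$, $y=0$ and $f=\tau h$, where $h$ is continuous and maps $\mathbb R$ onto $\mathbb R$. Then $\lambda(\mu)=\tau^2h(\mu)^2$ and $\mathcal B=\{|h|\le\rho\}$, where $\rho^2=\chi^2_{1,\eta}/\tau^2$.

Take $h(x)=1+x(x-1)^2$ and $\eta<\gamma$, so that $\rho>1$. The local minimum values of $|h|$ are $0$ and $1$, so $\mathcal B$ is a finite union of nondegenerate compact intervals. Let $x_0<0$ solve $h(x_0)=-1$. For all three targets,

$$
C=[x_0,0]\cup\{1\},\qquad C^\circ=(x_0,0).
$$

Strict feasibility holds and $u=1$. Yet the regressor $\tau^2-1/N$ gives $\hat u\le0$ in Statements 1–3.

Algorithm 1 fails for the inverted intervals as well. Almost surely no design point has $|h(x_k)|=1$. Hence, for fixed $M$ and $N\to\infty$, only points of $C^\circ$ are accepted, with probability tending to one.

### 5.3. Loss of compactness above the cutoff

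Take $\eta>\gamma$, and let

$$
h(x)=x\quad(x\le2),\qquad h(x)=1+2/x+x\sin^2(\pi x)\quad(x\ge2).
$$

Then $\mathcal B=[-\rho,\rho]$ is compact and $C^{\rm gl}=[-1,1]$ is regular. However, $h(j)\downarrow1$ along the integers $j\ge2$. With the regressor $\tau^2+1/N$, every sufficiently large integer is accepted, so $C^{\rm gl}_{\rm opt}$ is unbounded for every $N$.

## 6. Conclusion and future work

The consistency of all four constructions reduces to controlling the sign of a margin on two sets, one beyond the endpoint and one near it. The argument also identifies endpoint regularity as the condition that consistency requires.

We have not determined whether the sliced target is regular at every level in the linear-Gaussian case. Like [1], we assume rather than derive the uniform convergence of $\hat m$. Rates of convergence would require bounds on the growth of the margin near the endpoints.

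## References

[1] M. Stanley, P. Batlle, P. Patil, H. Owhadi and M. Kuusela, *Confidence intervals for functionals in constrained inverse problems via data-adaptive sampling-based calibration*, arXiv:2502.02674, 2025.

[2] P. Batlle, P. Patil, M. Stanley, H. Owhadi and M. Kuusela, *Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: Resolving the Burrus conjecture*, arXiv:2310.02461, 2023.

[3] P. Batlle, P. Patil, M. Stanley, J. Ruiz Lupon, H. Owhadi and M. Kuusela, *Simultaneous frequentist calibration of confidence regions for multiple functionals in constrained inverse problems*, arXiv:2510.11708, 2025.

[4] R. L. Berger and D. D. Boos, *P values maximized over a confidence set for the nuisance parameter*, J. Amer. Statist. Assoc., 89 (1994), pp. 1012–1016.

[5] N. Dalmasso, L. Masserano, D. Zhao, R. Izbicki and A. B. Lee, *Likelihood-free frequentist inference: Bridging classical statistics and machine learning for reliable simulator-based inference*, arXiv:2107.03920, 2021.

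[6] R. Zhao, *Naive and honest critical values for simulation-based tests with nuisance parameters*, arXiv:2612.03703, 2026.

[7] I. S. Molchanov, *A limit theorem for solutions of inequalities*, Scand. J. Statist., 25 (1998), pp. 235–242.

[8] P. Rigollet and R. Vert, *Optimal rates for plug-in estimators of density level sets*, Bernoulli, 15 (2009), pp. 1154–1178.

[9] F. J. Solis and R. J.-B. Wets, *Minimization by random search techniques*, Math. Oper. Res., 6 (1981), pp. 19–30.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

---

# Appendix

**Organization.** Appendix A is the complete proof of Theorem 4.2. Appendix B proves the complementary results and is not used in Appendix A.

## A. Proof of Theorem 4.2

We treat the upper endpoint. The lower endpoint follows on replacing $\psi$ by $-\psi$ below.

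**Lemma A.1.** *Let $Z$ be a compact metric space, $\psi:Z\to\mathbb R$ continuous, and $g:Z\to\mathbb R$ upper semicontinuous. Let*

$$
a<\sup\{\psi(z):g(z)>0\},\qquad b>\sup\{\psi(z):g(z)\ge0\}.
$$

*For all sufficiently small $\delta>0$, the set $U=\{g>\delta,\ \psi>a\}$ is nonempty and has the following property. If a family of candidates $z_i\in Z$ meets $U$, and the numbers $\hat g_i$ satisfy $|\hat g_i-g(z_i)|\le\delta$, then*

$$
a\le\sup\{\psi(z_i):\hat g_i\ge0\}\le b .
$$

*Proof.* Some point has $g>0$ and $\psi>a$, so $U\neq\emptyset$ for small $\delta$. On the compact set $\{\psi\ge b\}$, if it is nonempty, $g$ is negative and attains its maximum. Hence $g<-\delta$ there for small $\delta$. A candidate in $U$ thus has $\hat g_i>0$, and every candidate with $\psi\ge b$ has $\hat g_i<0$. ∎

**The quantile estimates.** We first check that, at each fixed $x\in\mathcal B$, the estimate of $Q(x)$ is consistent as $N\to\infty$. For Algorithm 2 this is assumed. For Algorithm 1 it follows from the law of large numbers, because for every $\delta>0$,

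$$
\mathbb P\big(L_x\le Q(x)-\delta\big)<1-\gamma<\mathbb P\big(L_x\le Q(x)+\delta\big).
$$

The first inequality follows from the definition of $Q(x)$. For the second, either $L_x\le Q(x)+\delta$ everywhere, or the continuous function $L_x$ takes values in $(Q(x),Q(x)+\delta)$ on a nonempty open set. Such a set has positive Gaussian measure.

Dominated convergence and a union bound now give, for fixed $M$,

$$
\mathbb P(\Delta>\delta)\le M\,\mathbb P\big(|q_1-Q(x_1)|>\delta\big)\to0\qquad(N\to\infty).
$$

Thus $\Delta\to0$ in probability in both senses of the limit.

The set $V=\{x\in\mathcal B:Q(x)>\bar q-\delta/2\}$ is nonempty and open, so $\nu(V)>0$. If $\Delta\le\delta/2$ and some $x_k$ lies in $V$, then $|\hat q-\bar q|\le\delta$. Consequently,

$$
\mathbb P\big(\Delta>\delta\ \text{ or }\ |\hat q-\bar q|>\delta\big)\le\mathbb P(\Delta>\delta/2)+(1-\nu(V))^M\to0. \tag{A.1}
$$

**The four margins.** We apply Lemma A.1 with $a=u^\circ-\varepsilon$, $b=u+\varepsilon$ and the following choices.

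| Statement | $Z$ | $\psi$ | Margin $g$ | Candidates | Estimate $\hat g$ |
|---|---|---|---|---|---|
| 1 | $\mathcal B$ | $\varphi$ | $\bar q-\lambda\circ\varphi$ | $x_1,\dots,x_M$ | $\hat q-\lambda(\mu_k)$ |
| 2 | $\mathcal B$ | $\varphi$ | $Q-\lambda\circ\varphi$ | $x_1,\dots,x_M$ | $q_k-\lambda(\mu_k)$ |
| 3 | $D(s^2+q')$ | $\varphi$ | $\bar q+s^2-r$ | all of $Z$ | $\hat q+s^2-r$ |
| 4 | $\varphi(\mathcal B)$ | identity | $\bar q(\cdot)-\lambda$ | all of $Z$ | $\hat m-\lambda$ |

In every row, $\psi(\{g\ge0\})=C$ and $\psi(\{g>0\})=C^\circ$. In rows 1 and 4 this is the definition. In row 2 it holds because $Q$ attains its maximum on each nonempty $\mathcal B\cap\Phi_\mu$. In row 3 it follows from (2.1).

The first three margins are continuous. The fourth is upper semicontinuous, because each of its superlevel sets is the image under $\varphi$ of the corresponding compact superlevel set in row 2.

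Fix $\delta$ and $U$ as in the lemma, with $\delta\le q'-\bar q$ in row 3. With probability tending to one, $|\hat g-g|\le\delta$ at all candidates. This is (A.1) in rows 1–3 and the hypothesis on $\hat m$ in row 4. It remains to check that the candidates meet $U$ and that the supremum in the lemma is $\hat u$.

### A.1. Proof of Statements 1 and 2 (Inverted)

The supremum is $\hat u$ by definition. Since $g$ is continuous, $U$ is open and $\nu(U)>0$. The design points therefore miss $U$ with probability $(1-\nu(U))^M\to0$. ∎

### A.2. Proof of Statements 3 and 4 (Optimized)

Every point of $Z$ is a candidate, so the candidates meet $U$. In row 4 the supremum is $\hat u$ by definition. In row 3 it is $\hat u$ because $\hat q\le\bar q+\delta\le q'$ implies $D(s^2+\hat q)\subseteq Z$. ∎

## B. Proofs of the complementary results

By (2.1), for every $t$,

$$
\{\mu\in\varphi(\mathcal B):\lambda(\mu)\le t\}=\varphi\big(\{x\in\mathcal B:r(x)\le s^2+t\}\big). \tag{B.1}
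$$

The right side is compact. So $\lambda$ is lower semicontinuous on $\varphi(\mathcal B)$ whenever $\mathcal B$ is compact.

### B.1. Proof of Corollary 4.3

The set $\mathcal B$ is compact and convex, so its uniform law has full support. A closed proper convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [10, Corollary 8.7.1]. Hence every $D(t)$ is compact.

The function $\lambda$ is convex, since it is obtained by minimizing a convex function over parallel slices of a convex set. It is therefore upper semicontinuous on the compact interval $\varphi(\mathcal B)$, and so continuous there by (B.1).

If $\lambda(\mu)\le\bar q$, convexity gives $\lambda((1-t)\bar\mu+t\mu)<\bar q$ for $0\le t<1$. These points lie in $\varphi(\mathcal B)$ whenever $\mu$ does. Both global targets are thus regular intervals, and Theorem 4.2 applies. ∎

### B.2. Proof of Proposition 4.4

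(a) Take $\hat q_\gamma=Q-1/N$, or $\hat m=\bar q(\cdot)-1/N$ in Statement 4. Every accepted value then lies in $C^\circ$. Hence $\hat l\ge l^\circ$ and $\hat u\le u^\circ$, and at least one endpoint fails to converge.

(b) Let $\gamma<\gamma'$ be two admissible levels. The maxima defining the cutoffs are attained, so $\bar q$ and each finite $\bar q(\mu)$ are strictly larger at $\gamma$ than at $\gamma'$. Thus $C(\gamma')\subseteq C^\circ(\gamma)$, which gives $u(\gamma')\le u^\circ(\gamma)$. The open intervals $(u^\circ(\gamma),u(\gamma))$ are therefore pairwise disjoint, and only countably many are nonempty. The same argument applies to lower endpoints.

Next, the endpoints of $\varphi(D(s^2+q))$ are monotone functions of $q$ with values in $[-\infty,\infty]$. They are continuous outside a countable set, and $\gamma\mapsto\bar q$ is injective. Suppose $\bar q$ is a continuity point. The inclusions

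$$
\varphi\big(D(s^2+\bar q)\big)\subseteq C^{\rm gl}\subseteq\varphi\big(D(s^2+q)\big)\qquad(q>\bar q)
$$

show that the endpoints at $\bar q$ are $l$ and $u$. Convergence now follows from $\hat q\to\bar q$, which is (A.1). ∎

### B.3. Proof of Proposition 4.5

Fix $\delta>0$. Put $\beta=\min(\gamma,1-\gamma)/2$, and choose $R$ with $\mathbb P(\|\xi\|_2>R)<\beta$. Both distances in (2.2) are $1$-Lipschitz and vanish at $\xi=0$. So every $L_x$ is $4(R+1)$-Lipschitz on the ball $\|\xi\|_2\le R+1$.

Choose $\kappa\in(0,\beta]$ such that every open ball of radius $\min\{1,\delta/(8R+8)\}$ centered in $\{\|\xi\|_2\le R\}$ has Gaussian measure at least $\kappa$. We claim that, for all $x$,

$$
\mathbb P\big(L_x>Q(x)+\delta\big)\le\gamma-\kappa,\qquad \mathbb P\big(L_x<Q(x)-\delta\big)\le1-\gamma-\kappa. \tag{B.2}
$$

The first inequality is clear if its left side is at most $\beta$. Otherwise, both $\{L_x>Q(x)+\delta\}$ and $\{L_x\le Q(x)\}$ meet the ball of radius $R$. Hence $L_x=Q(x)+\delta/2$ at some point of that ball. The Lipschitz bound then gives $\mathbb P(Q(x)<L_x<Q(x)+\delta)\ge\kappa$, and we subtract this from $\mathbb P(L_x>Q(x))\le\gamma$. The second inequality is symmetric.

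For $N\ge1/\kappa$, the rank $j$ used in Algorithm 1 satisfies $|j/N-(1-\gamma)|\le\kappa/2$. By (B.2), an error larger than $\delta$ forces one of two empirical frequencies to deviate from its mean by at least $\kappa/2$ in a specified direction. Hoeffding's inequality [11] bounds the probability of a one-sided deviation $t$ of a mean of $N$ independent indicators by $e^{-2Nt^2}$. A union bound gives

$$
\mathbb P(\Delta>\delta)\le2Me^{-N\kappa^2/2},
$$

which tends to zero when $\log M=o(N)$. ∎

### B.4. Removing the continuity of the LLR

By (B.1), all four margins are upper semicontinuous even if $\lambda$ is not continuous. Beyond this, continuity was used only to obtain $\nu(U)>0$ in Section A.1. Statements 3 and 4 are therefore unaffected.

In Statement 1, take $x\in U$. By (2.1), a minimizer of $r$ on the slice through $x$ lies in

$$
\{x'\in\mathcal B:\ \bar q+s^2-r(x')>\delta,\ \varphi(x')>a\}.
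$$

This is an open subset of $U$, so $\nu(U)>0$ and Statement 1 is unaffected too.

In Statement 2, redefine $l^\circ$ and $u^\circ$ as the $\nu$-essential infimum and supremum of $\varphi$ on $\{g>0\}$, and replace $C^\circ\ne\emptyset$ by $\nu(g>0)>0$. Then $\nu(U)>0$ for small $\delta$ by definition, and the proof goes through. Proposition 4.4(a) also remains valid, since almost surely every design point in $\{g>0\}$ has its value of $\varphi$ between these bounds.
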